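# Equilibrium Sets of Aloha Games with Spatial Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Aloha game, each player picks the transmission probability that meets its target rate. A single collision domain has at most two equilibria, and simulations have suggested the same bound under spatial reuse. This paper asks what shapes the equilibrium set can take. When one-way interference and transmission with probability one are allowed, we prove that the nonempty equilibrium sets are, up to homeomorphism, exactly the compact polyhedra with an isolated point. For connected networks with symmetric interference, the bound of two holds for all target rates if and only if the network is complete multipartite. Symmetric networks realize two copies of any nonempty compact real algebraic set together with finitely many further points, but their non-least equilibria cannot form a connected set with more than one point when the network is connected. The constructions use specially chosen target rates and start from a continuum of equilibria on a ring of five players.

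## I. Introduction

Game models of slotted Aloha describe how selfish users share a collision channel. In the model of Jin and Kesidis [1], each user adjusts its transmission probability until it obtains a target rate. When all users interfere with each other, Menache and Shimkin [2] show that rates inside the feasible region give exactly two equilibria, one of which is better for everyone (see also [3]). Hsu and Su [4] obtain the bound of two for a capture model.

Lyu, Chew and Wong [5] extend the game to arbitrary directed interference graphs and prove that the best-response map has a least fixed point. In simulations with up to eight players they find at most two fixed points in the open unit cube, which merge in a fold bifurcation. They leave a proof of this behavior open. Their work raises a broader question: apart from a least element, what structure does spatial reuse force on the set of equilibria?

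We show that, topologically, almost none is forced.

1. With one-way interference allowed and actions in $[0,1]$, as in [5], the nonempty equilibrium sets are exactly the compact polyhedra with an isolated point, up to homeomorphism (Theorem 7 and Corollary 1). For example, the equilibria can consist of the least one and a Klein bottle, and nothing else.
2. A connected symmetric network has at most two equilibria for all target rates if and only if it is complete multipartite (Theorem 4). A five-player ring with a common rate below $1/16$ has infinitely many.
3. Connected symmetric networks realize two copies of any nonempty compact real algebraic set, plus a finite set (Theorem 5). In such networks, however, a connected set of all non-least equilibria has at most one point (Theorem 6).

Universality theorems are known for finite games with freely chosen payoffs. Datta [6] realizes algebraic varieties as sets of totally mixed equilibria, and Balkenborg and Vermeulen [7] realize connected compact semialgebraic sets as components. Levy [8] and Vigeral and Viossat [9] realize compact semialgebraic sets as projections. Those constructions rely on players who are indifferent between actions. An Aloha player is never indifferent: its best response is unique, increasing and convex, and has a single real parameter. For other equations on graphs, Sclosa [10] finds continua of equilibria, and Nijholt and Sclosa [11] bound their dimension.

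Three ingredients come from earlier work. Splitting a polynomial into elementary operations is the standard first step of universality proofs [12], [13]. The identities on the five-player ring are a form of Gauss's *pentagramma mirificum* [14]. The convexity argument of Lemma 1 is classical for the Gelfand problem [15], [16].

Section II gives the model and Section III collects the mathematical tools. Section IV studies the number of equilibria. Sections V and VI treat symmetric and general interference, and Section VII concludes.

## II. Model and Equilibrium Set

The players $\mathcal N=\{1,\dots,N\}$ have target rates $y_i\in(0,1)$. The interference matrix $A$ has entries in $\{0,1\}$ and zero diagonal. We say that $i$ *hears* $j$ if $a_{ij}=1$. The *equilibrium set* $\mathcal E$ consists of all $q\in[0,1]^N$ with

$$q_i\prod_{j:\,a_{ij}=1}(1-q_j)=y_i,\qquad i\in\mathcal N. \tag{1}$$

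At such a point every player is playing its best response. We call all these points equilibria, as in [2], whereas [5] reserves the term for the least one. A network is *symmetric* if $A=A^T$, and *connected* if it is connected when directions are ignored.

Write $\preceq$ for the componentwise order. By [5], the map with components $\min\{1,\,y_i/\prod_{a_{ij}=1}(1-q_j)\}$ has a least fixed point $q^*$. If $\mathcal E\ne\emptyset$, then $q^*$ lies below an equilibrium, so the quotients are at most $1$ at $q^*$. Hence $q^*$ is the least element of $\mathcal E$.

When every player is heard by someone, $\mathcal E\subset(0,1)^N$, and we use the coordinates

$$x_i=-\log(1-q_i),\qquad b_i=-\log y_i,\qquad \psi(x)=-\log(1-e^{-x}).$$

The function $\psi$ is a strictly decreasing, strictly convex bijection of $(0,\infty)$, equal to its own inverse. Applying it componentwise, (1) becomes

$$T(x):=\psi(x)+Ax=b. \tag{2}$$

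The Jacobian of $T$ is $J(x)=A-D(x)$, where $D(x)$ is diagonal with entries $1/(e^{x_i}-1)$. We use the symbol $\mathcal E$ in both coordinate systems. For a set $S$ of players, $x(S)=\sum_{i\in S}x_i$, and $\mathbf 1_S$ is the indicator vector.

## III. Mathematical Foundation

A *real algebraic set* is the zero set in $\mathbb R^d$ of a real polynomial. A *semialgebraic set* is a finite Boolean combination of sets given by polynomial inequalities. A *compact polyhedron* is the underlying space of a finite simplicial complex.

**Theorem 1** (see [17]). *A compact semialgebraic set is homeomorphic to a compact polyhedron and is a retract of a neighborhood. If it is connected, any two of its points are joined within it by a continuous path that is smooth except at finitely many parameter values.*

**Theorem 2** (Sullivan [18]). *The link of every point of a real algebraic set has even Euler characteristic.*

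We need one consequence. Let $X$ be a compact, relatively open subset of a real algebraic set, with $\dim X=k\ge1$. Triangulate $X$ and apply Theorem 2 at an interior point of a $(k-1)$-simplex. It shows that this simplex is a face of an even number of $k$-simplices. The sum of all $k$-simplices is therefore a nonzero class in $H_k(X;\mathbb Z/2)$, so $X$ is not contractible.

A set is *definable* if it is obtained from equations and inequalities in polynomials and $\exp$ by finitely many Boolean operations and projections. A map is definable if its graph is.

**Theorem 3** (Wilkie [19]; van den Dries [20, Ch. 4]). *Definable sets have a dimension, which agrees with the usual one on submanifolds. Let $f:U\to V$ be definable.*

*(a) If every fiber has dimension at most $k$, then $\dim U\le\dim V+k$.*

*(b) The points with infinite fiber form a definable set of dimension at most $\dim U-1$.*

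## IV. Number of Equilibria

### A. Comparison between Equilibria

Suppose the network is strongly connected and $N\ge2$. By the Perron–Frobenius theorem, the eigenvalue $\mu(x)$ of $J(x)$ with largest real part is real and has a strictly positive left eigenvector $w(x)$.

**Lemma 1.** *In such a network, distinct equilibria $x,x'$ satisfy*

$$\mu(x)\;w(x)\cdot(x'-x)<0. \tag{3}$$

*In particular, if $|\mathcal E|\ge2$, then:*

*(a) $\mu(x^*)<0$;*

*(b) every equilibrium $x\ne x^*$ is the unique maximizer on $\mathcal E$ of the function $x'\mapsto w(x)\cdot x'$.*

*Proof:* Convexity gives $J(x)(x'-x)\preceq T(x')-T(x)=0$, strictly in each coordinate where $x_i'\ne x_i$. Multiplying by $w(x)$ gives (3). Taking $x=x^*$ gives (a). Taking $x'=x^*$ shows that $\mu(x)>0$ for $x\ne x^*$, and then (3) gives (b). ∎

**Lemma 2.** *In every network with $\mathcal E\neq\emptyset$, the point $q^*$ is isolated in $\mathcal E$.*

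*Proof:* Order the strongly connected classes so that players hear only their own and earlier classes. Suppose equilibria $q^{(k)}\ne q^*$ converge to $q^*$. After passing to a subsequence, the first class $S$ on which $q^{(k)}$ differs from $q^*$ is independent of $k$. The action of a one-player class is determined by earlier classes, so $|S|\ge2$.

Absorb the interference from earlier classes into the target rates. Then $q^*_S\preceq q^{(k)}_S$ are distinct equilibria of one game on $S$. By (3), that game has $\mu<0$ at $q^*_S$, so its Jacobian there is invertible. Thus $q^*_S$ is an isolated solution, a contradiction. ∎

### B. Networks with at Most Two Equilibria

A symmetric network is *complete multipartite* if the players split into groups such that two players interfere exactly when they belong to different groups.

**Theorem 4.** *Consider a connected symmetric network with $N\ge2$. If it is complete multipartite, then $|\mathcal E|\le2$ for all target rates. Otherwise $|\mathcal E|\ge4$ for a nonempty open set of target rates.*

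*Proof:* Suppose the network is complete multipartite and has two distinct non-least equilibria $x,x'$. Put $\Delta=x'-x$. Subtracting the equations (2), for each player $i$ in a group $Q$ we obtain

$$\lambda_i\Delta_i=\Delta(\mathcal N)-\Delta(Q)\quad\text{with some }\lambda_i>0.$$

All $\Delta_i$ with $i\in Q$ therefore have the sign of the right side. So does $\Delta(Q)$, and hence so does $\Delta(\mathcal N)$. This holds for every group, so $x$ and $x'$ are comparable. That contradicts Lemma 1(b) at the smaller one.

Now suppose the network is not complete multipartite. Then non-adjacency is not transitive, so there are an edge $ij$ and a third player adjacent to neither endpoint. By connectivity, some player $k$ is at distance exactly two from $\{i,j\}$, through a player $l$. Within $\{i,j,k,l\}$ the only neighbor of $k$ is $l$, so this principal minor of $-A$ equals $1$.

Choose $x$ so that the entries of $D(x)$ are small on these four players, and then sufficiently large on the others. This gives $\det(-J(x))>0$. It also gives $(e_i+e_j)^TJ(x)(e_i+e_j)>0$, and so $\mu(x)>0$. Both properties persist on an open set $U$, and $T(U)$ is open.

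The map $T:(0,\infty)^N\to\mathbb R^N$ is proper, since $T(x)\preceq M\mathbf 1$ forces $\psi(M)\le x_i\le M$ for all $i$. It is not surjective, so its degree is zero. By properness and Sard's theorem, its regular values are open and dense.

Take a regular value $b\in T(U)$. The signs of $\det(-J)$ at its equilibria sum to zero, so $|\mathcal E|\ge2$. By Lemma 1(a), $x^*\notin U$ and $\det(-J(x^*))>0$. Thus at least two equilibria have positive sign, and at least two have negative sign. ∎

The three-player chain studied in [5] is complete multipartite. The four-player chain is not.

### C. The Five-Player Ring

Index the ring by $\mathbb Z/5$, give every player the target rate $\eta$, and write $z_i=1-q_i$. Let $\Gamma$ be the set of equilibria with $\prod_i z_i=\eta^2$.

**Lemma 3.** *If $s(1-s)\ge4\eta$, then $\Gamma$ has exactly two points $q^\pm(s)$ with $q_0=s$. They depend continuously on $s$ and satisfy*

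$$\eta\le z_1^+\le\frac{2\eta}{s(1-s)},\qquad z_1^->\frac12. \tag{4}$$

*Every point of $\Gamma$ with $q_0=s$ satisfies*

$$z_0=1-s,\qquad z_1z_4=\eta/s,\qquad z_0z_2z_3=\eta s. \tag{5}$$

*Proof:* We first show that $\Gamma$ is the subset of $(0,1)^5$ defined by

$$1-q_i=q_{i+2}q_{i+3}\quad(i\in\mathbb Z/5),\qquad \prod_iq_i=\eta. \tag{6}$$

If (6) holds, then $q_iz_{i-1}z_{i+1}=\prod_jq_j=\eta$ and $\prod_i z_i=\eta^2$.

Conversely, let $q\in\Gamma$. The equations of players $i$ and $i+2$ give $q_iz_{i+4}=q_{i+2}z_{i+3}$. This says that $\kappa=q_i+q_{i+2}q_{i+3}$ is unchanged by $i\mapsto i+2$, so $\kappa$ is independent of $i$. Using $q_jq_{j+1}=\kappa-q_{j+3}$ to expand a triple product in two ways,

$$q_{i-1}q_iq_{i+1}=\kappa q_{i+1}-\kappa+q_{i-1}=\kappa q_{i-1}-\kappa+q_{i+1}.$$

Hence either $\kappa=1$ or all $q_i$ are equal. In the second case, $\prod_i z_i=\eta^2$ reads $(1-q_0)^5=q_0^2(1-q_0)^4$, which again gives $\kappa=1$. So (6) holds.

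The solutions of the first five equations in (6) are

$$q=\Big(s,\ r,\ \frac{1-s}{1-sr},\ 1-sr,\ \frac{1-r}{1-sr}\Big),\qquad 0<s,r<1.$$

The last equation becomes $s(1-s)r(1-r)-\eta(1-sr)=0$. This quadratic in $r$ is negative at $0$ and $1$, and positive at $1/2$ when $s(1-s)\ge4\eta$. It therefore has one simple root in $(0,1/2)$ and one in $(1/2,1)$. The larger root satisfies

$$1-r=\frac{\eta(1-sr)}{s(1-s)r}\in\Big[\eta,\ \frac{2\eta}{s(1-s)}\Big],$$

which proves (4). Finally, (5) follows from the equation of player $0$ and $\prod_i z_i=\eta^2$. ∎

Thus the ring has a continuum of equilibria whenever $\eta<1/16$. It will serve as a free variable in the constructions below.

## V. Equilibrium Sets under Symmetric Interference

### A. Enforcing Linear Constraints

We want to add players that select the equilibria satisfying given constraints. Under symmetric interference the added players act back on the old ones and create new equilibria. The next result keeps the number of these finite.

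**Proposition 1.** *Consider a symmetric game $T(x)=b$ on a set $B$ of $n$ players, each having a neighbor. Let $\mathcal S$ be a family of nonempty subsets of $B$ with $B\in\mathcal S$, let $c_S>0$ for $S\in\mathcal S$, and put*

$$K=\{x:\ T(x)=b,\ \ x(S)=c_S\text{ for all }S\in\mathcal S\}.$$

*There is a connected symmetric game on a superset of $B$ whose equilibrium set is $\widetilde K\sqcup F$, where $F$ is finite and restriction to $B$ maps $\widetilde K$ homeomorphically onto $K$.*

*Proof:*

*1) The network.* Take two disjoint copies $B,B'$ of the given network, with coordinates $\xi=(x,x')$. Let $\mathcal H$ consist of the sets in $\mathcal S$ and the sets

$$S_i=(B\setminus\{i\})\cup\{i'\},\qquad i\in B,$$

where $i'$ is the copy of $i$. Put $c_{S_i}=c_B$.

For each $h\in\mathcal H$, add a *hub* adjacent to the members of $h$, and write its coordinate as $1+\delta_h$. For each $R\subseteq\mathcal H$ with $|R|\in\{1,2\}$, add a *probe* adjacent to the hubs in $R$, with coordinate $v_R$. The network is connected. Let $p$ be the number of probes.

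*2) The target rates.* For a parameter $t\in(0,\infty)^p$, choose the right sides of (2) as follows.

- A player of $B\cup B'$ gets its old value plus the number of adjacent hubs.
- Hub $h$ gets $\psi(1)+c_h+\sum_{R\ni h}t_R$.
- Probe $R$ gets $\psi(t_R)+|R|$.

These numbers are positive, so they define target rates in $(0,1)$. With $\Lambda\delta=\sum_h\delta_h\mathbf 1_h\in\mathbb R^{2n}$, the equilibrium equations are

$$(T(x),T(x'))+\Lambda\delta=(b,b), \tag{7}$$

$$\psi(1+\delta_h)-\psi(1)+\xi(h)-c_h+\sum_{R\ni h}(v_R-t_R)=0, \tag{8}$$

$$\psi(v_R)=\psi(t_R)-\delta(R). \tag{9}$$

If $\delta=0$, then (9) gives $v=t$, and (8) gives $\xi(h)=c_h$ for all $h$. Comparing $h=B$ with $h=S_i$ gives $x'=x$, and then (7) gives $x\in K$. Conversely, every $x\in K$ yields such a solution. These solutions form $\widetilde K$. It remains to choose $t$ so that only finitely many solutions have $\delta\ne0$.

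*3) The solutions $(\xi,\delta)$ of (7) form a set $Z$ with $\dim Z\le|\mathcal H|$.* Let $V$ be the image of $\Lambda$, and let $\sigma:\mathbb R^{2n}\to\mathbb R^n$ add the two halves of a vector. Since $\mathbf 1_B-\mathbf 1_{S_i}=e_i-e_{i'}$, we have $\ker\sigma\subseteq V$. Therefore the target of the map

$$Z\to\mathbb R^n\times\sigma(V),\qquad(\xi,\delta)\mapsto(x+x',\ \sigma\Lambda\delta)$$

has dimension $\dim V$. Applying $\sigma$ to (7) gives

$$\psi(x)+\psi(x')=2b-A(x+x')-\sigma\Lambda\delta.$$

So on each fiber, both $x_i+x_i'$ and $\psi(x_i)+\psi(x_i')$ are fixed. By strict convexity there are at most two choices of each pair $(x_i,x_i')$. Given $\xi$, equation (7) confines $\delta$ to an affine space of dimension $|\mathcal H|-\dim V$. Theorem 3(a) now gives the claim.

*4) For fixed $(\xi,\delta)$ with $\delta\ne0$, the parameters $t$ for which (8)–(9) are solvable form a set of dimension at most $p-|\mathcal H|$.* Equation (9) determines $v_R$ as a smooth function of $t_R$ on the open set where $\psi(t_R)>\delta(R)$. Moreover,

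$$\frac{d(v_R-t_R)}{dt_R}=\frac{\psi'(t_R)}{\psi'(v_R)}-1,$$

which is nonzero exactly when $\delta(R)\ne0$. Column $R$ of the Jacobian of (8) with respect to $t$ is this number times $\mathbf 1_R\in\mathbb R^{\mathcal H}$.

Fix a hub $g$ with $\delta_g\ne0$. If $\delta_h\ne0$, column $\{h\}$ is a nonzero multiple of $e_h$. If $\delta_h=0$, columns $\{g\}$ and $\{g,h\}$ are nonzero multiples of $e_g$ and $e_g+e_h$. The Jacobian thus has full rank $|\mathcal H|$ everywhere, which proves the claim.

*5) Choice of $t$.* By steps 3 and 4 and Theorem 3(a), the definable set of all solutions $(\xi,\delta,v,t)$ with $\delta\ne0$ has dimension at most $p$. By Theorem 3(b), its fiber over $t$ is finite outside a set of dimension at most $p-1$. Choose $t$ outside that set. ∎

### B. Encoding an Algebraic Set

A *product equation* has the form $\prod_{k\in I}f_k(s_k)=c$, where $I$ is a nonempty set of indices, $c>0$, and each $f_k(s)$ is one of $s$, $1/s$ and $1-s$.

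**Lemma 4.** *Let $Y\subset(0,1)^d$ be a nonempty compact real algebraic set. There is a finite system of product equations whose solution set $\widehat Y$ in some cube $(0,1)^m$ projects homeomorphically onto $Y$ by the first $d$ coordinates.*

*Proof:* Write $Y=\{P_1=P_2\}$, where $P_1,P_2$ are nonzero polynomials with positive coefficients. Evaluate them by a sequence $u_1,u_2,\dots$ whose first $d$ terms are the inputs. Each later term is a positive constant, a copy of an earlier term, or the sum or product of two earlier terms with distinct indices. Arrange that $P_1$ and $P_2$ occur at distinct indices, and add the equation between these two terms.

Substitute $u_a=M_as_a$, where $M_a=1$ for $a\le d$ and $M_a>\max_Yu_a$ otherwise. Every equation except the sums is now a product equation. For each sum $u_a=u_j+u_l$, introduce a new variable $s'$ and replace the sum by the product equations

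$$s'\,u_a/u_j=1,\qquad(1-s')\,u_a/u_l=1.$$

Every solution projects into $Y$. Over $Y$, all variables are uniquely determined, are continuous, and lie in $(0,1)$. ∎

From now on, $\pi$ denotes the projection $q\mapsto(q_1,\dots,q_d)$.

**Theorem 5.** *Let $Y\subset(0,1)^d$ be a nonempty compact real algebraic set. There is a connected symmetric game with*

$$\mathcal E=Y^+\sqcup Y^-\sqcup F,$$

*where $F$ is finite, $q^*\in F$, and $\pi$ maps each of $Y^+$ and $Y^-$ homeomorphically onto $Y$.*

*Proof:* Take $\widehat Y\subset(0,1)^m$ from Lemma 4 and set

$$\gamma=\min_{s\in\widehat Y,\ k\le m}s_k(1-s_k),\qquad\rho=\tfrac12(\gamma/2)^m,\qquad\eta=\rho/8.$$

Let $B$ consist of $m+1$ disjoint five-player rings with common rate $\eta$. Write $s_k=q_{k,0}$ for the action of player $0$ in ring $k$. Let $K$ be the set of equilibria such that:

(i) $\prod_iz_{k,i}=\eta^2$ in every ring;

(ii) $(s_1,\dots,s_m)$ satisfies the product equations of $\widehat Y$;

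(iii) $s_{m+1}=\rho\prod_{k\le m}(z_{k,1}/\eta)$.

Given (i), the identities (5) turn each condition into the statement that a product of distinct $z$'s is constant. Each condition thus has the form $x(S)=c_S$. Condition (i) also fixes $x(B)$, so we may include $S=B$.

Since $4\eta\le\gamma$, Lemma 3 leaves two choices $q^\pm(s_k)$ in each of the first $m$ rings. Every factor $z_{k,1}/\eta$ is at least $1$. If any of these rings takes the minus sign, (4) and (iii) give $s_{m+1}>\rho/(2\eta)=4$, which is impossible.

If all take the plus sign, (4) gives $\rho\le s_{m+1}\le1/2$. Then $s_{m+1}(1-s_{m+1})\ge\rho/2=4\eta$, so the last ring has exactly two choices. Hence $K$ consists of two disjoint copies of $Y$. In particular $K\neq\emptyset$, so every $c_S$ is positive.

Apply Proposition 1, and number the players so that those carrying $s_1,\dots,s_d$ come first. The points of $Y^+\cup Y^-$ have distinct restrictions to $B$ and the same value of $x(B)$. No two of them are comparable, so $q^*\in F$. ∎

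### C. A Topological Restriction

Theorem 5 cannot be improved to leave only $q^*$ and one copy of $Y$.

**Theorem 6.** *In a connected symmetric network, if $X=\mathcal E\setminus\{q^*\}$ is nonempty and connected, then $X$ is a single point.*

*Proof:* We have $N\ge2$. By Lemma 2, $X$ is a compact, relatively open subset of the algebraic set defined by (1). By the consequence of Theorem 2, it suffices to show that $X$ is contractible.

Since $J$ is symmetric, there is a function $\Phi$ on $(0,\infty)^N$ with $\nabla\Phi=b-T$. Its critical set is $\mathcal E$. By the path statement of Theorem 1, $\Phi$ takes a single value $\phi_0$ on $X$.

As in Nehari's method, we maximize $\Phi$ along rays. For a unit vector $\theta\succeq0$, put

$$g_\theta(r)=\frac d{dr}\Phi(x^*+r\theta)=\sum_i\theta_i\big[\psi(x_i^*)-\psi(x_i^*+r\theta_i)\big]-r\,\theta^TA\theta.$$

This function is strictly concave on $r\ge0$ and vanishes at $0$. By Lemma 1(a), $g_\theta'(0)=-\theta^TJ(x^*)\theta>0$. Let

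$$\Omega=\{\theta\succeq0:\ |\theta|=1,\ \theta^TA\theta>0\}.$$

The set $\Omega$ is contractible, along normalized segments toward $\mathbf 1$. For $\theta\in\Omega$, the function $g_\theta$ tends to $-\infty$ and has a unique positive zero $r(\theta)$. This zero is simple, so it is smooth in $\theta$. Put

$$\zeta(\theta)=x^*+r(\theta)\theta,\qquad\phi(\theta)=\Phi(\zeta(\theta))=\sup_{r\ge0}\Phi(x^*+r\theta).$$

The supremum is lower semicontinuous on all nonnegative unit vectors. It is infinite outside $\Omega$, where $g_\theta$ is positive and increasing for $r>0$. Hence the sublevel sets of $\phi$ in $\Omega$ are compact.

Consider the dynamics $\dot\theta=-\nabla\Phi(\zeta(\theta))$. The vector field is tangent to the sphere because $g_\theta(r(\theta))=0$. Where $\theta_i=0$, we have $\dot\theta_i=r(\theta)(A\theta)_i\ge0$, so the flow preserves $\theta\succeq0$. Also,

$$\dot\phi=-r(\theta)\,|\nabla\Phi(\zeta(\theta))|^2.$$

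Trajectories therefore stay in compact subsets of $\Omega$ for all positive times.

The rest points form the set $X'=\zeta^{-1}(X)$. Each point of $X$ equals $x^*+r\theta$ for a unit vector $\theta\succeq0$ and some $r>0$ with $g_\theta(r)=0$. Thus $\zeta$ maps $X'$ homeomorphically onto $X$.

By LaSalle's principle, $\phi$ decreases to $\phi_0$ along every trajectory. It follows that $X'=\{\phi\le\phi_0\}$. By Dini's theorem, the convergence is uniform on compact sets of initial points. Since the sublevel sets are compact, the flow eventually carries any compact subset of $\Omega$ into any given neighborhood of $X'$.

Take a homotopy contracting $X'$ to a point inside $\Omega$. Flow its image into a neighborhood that retracts onto $X'$, and then apply the retraction. Both operations fix $X'$, so the result contracts $X'$ within itself. ∎

## VI. Equilibrium Sets under General Interference

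### A. Removing Equilibria

An added player that disturbs nobody can only exclude equilibria at which it suffers too much interference. By Lemma 1(b), this is enough to exclude any components other than $\{q^*\}$.

**Proposition 2.** *Consider a strongly connected game with $N\ge2$. Let $C$ be an open and closed subset of $\mathcal E$ containing $q^*$. One can add players, none heard by an original player, so that restriction to the original players maps the new equilibrium set homeomorphically onto $C$. The new network is connected, and its equilibria lie in the open cube.*

*Proof:* Let $x\in\mathcal E\setminus C$. By Lemma 1(b) and compactness of $C$, some strictly positive vector $w$ satisfies $w\cdot x>\max_{x'\in C}w\cdot x'$. After a small perturbation and a rescaling, $w$ has positive integer entries. Choose $\beta$ strictly between the two sides, so that $\beta>0$. Since $\mathcal E\setminus C$ is compact, it is covered by finitely many of the resulting open half-spaces $\{x':w\cdot x'>\beta\}$.

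For each of these pairs $(w,\beta)$ and each original player $i$, add $w_i$ *shadows* of $i$. A shadow has rate $y_i$ and hears exactly the players that $i$ hears, so its equilibrium action equals $q_i$. Then add one *listener* with rate $e^{-\beta}$ that hears exactly the shadows belonging to this pair.

The equations of the original players are unchanged. At an original equilibrium $x'$, the listener must transmit with probability $e^{w\cdot x'-\beta}$. On $C$ this is below $1$ for every listener. At each point of $\mathcal E\setminus C$ it exceeds $1$ for some listener. ∎

### B. Classification

**Theorem 7.** *Let $X\subset(0,1)^d$ be a nonempty compact set of the form*

$$X=\{s\in\mathbb R^d:\ G_1(s)\ge0,\dots,G_k(s)\ge0\},$$

*where the $G_j$ are polynomials. There is a game on a connected network, with one-way interference allowed, such that $\pi$ maps $\mathcal E\setminus\{q^*\}$ homeomorphically onto $X$. If $X$ is a real algebraic set, the game can be chosen with $\mathcal E\subset(0,1)^N$.*

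*Proof:* If $X$ is algebraic, apply Theorem 5 with $Y=X$, and then Proposition 2 with $C=\{q^*\}\cup Y^+$. The extension of $q^*$ is the least equilibrium of the enlarged game, since no other equilibrium lies below it on the original players.

In general, choose $\varepsilon>0$ with $\varepsilon G_j<1/4$ on $X$ for all $j$, and let

$$Y=\{(s,u)\in\mathbb R^{d+k}:\ (u_j-\tfrac12)^2=\varepsilon G_j(s)\text{ for all }j\}.$$

This is a nonempty compact algebraic set inside $(0,1)^{d+k}$. Realize it by the first case. For each $j$, add a player with rate $1/2$ that hears only the player carrying $u_j$. The new player can meet its rate with an action in $[0,1]$ exactly when $u_j\le1/2$.

The surviving points of $Y$ are those with $u_j=\tfrac12-\sqrt{\varepsilon G_j(s)}$ for all $j$, and they project homeomorphically onto $X$. The least equilibrium also survives, because it lies below a surviving point. ∎

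**Corollary 1.** *A nonempty topological space is homeomorphic to the equilibrium set of a game of Section II if and only if it is homeomorphic to a compact polyhedron with an isolated point.*

*Proof:* The set $\mathcal E$ is compact and semialgebraic, so necessity follows from Theorem 1 and Lemma 2.

For sufficiency, a one-player game realizes a single point. Otherwise, delete an isolated point and triangulate the remainder with $d$ vertices. This complex is homeomorphic to

$$\Big\{s\in\mathbb R^d:\ s\succeq0,\ \sum_is_i=1,\ \prod_{i\in I}s_i=0\text{ for every non-face }I\Big\}.$$

Move this set into $(0,1)^d$ by $s\mapsto(\mathbf 1+s)/3$, write each equation as two inequalities, and apply Theorem 7. ∎

### C. Discussion

Transmission with probability one is used only to impose inequalities. By the Nash–Tognoli theorem, every closed smooth manifold is diffeomorphic to a real algebraic set [17]. Each nonempty closed manifold is therefore homeomorphic to $\mathcal E\setminus\{q^*\}$ for a game whose equilibria all lie in the open cube, the setting emphasized in [5].

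The continua require special target rates. For a fixed network, Theorem 3(b) applied to (1) shows that $\mathcal E$ is finite for almost all $y$. The failure of the bound of two in Theorem 4, on the other hand, persists under small changes of the rates.

## VII. Conclusions and Future Work

We have classified the equilibrium sets of Aloha games on directed interference graphs up to homeomorphism. The least equilibrium is always isolated, and the remaining equilibria can form any compact polyhedron. Among connected symmetric networks, the bound of two equilibria holds for all rates exactly on complete multipartite graphs. Symmetric interference still permits two copies of any nonempty compact algebraic set, alongside finitely many other equilibria.

Two questions remain. We do not know whether the two copies in Theorem 5 can always be reduced to one while keeping the finite set. Our networks are also abstract interference graphs, and it would be useful to know which equilibrium sets occur when interference is determined by distances in the plane.
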